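# Preserving All Hitting Times of a Random Walk with Õ(n/ε) Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

Removing a point from a graph-based nearest neighbor index by the star-mesh transform leaves a clique that has to be sparsified. Mishra, Naamad, Wagner and Zhang measure the quality of this step by hitting times. Their guarantee has an additive term, depends on edge expansion, and requires more samples than the clique has edges. We prove that every connected weighted graph on $n$ vertices has a reweighted subgraph with $O(\varepsilon^{-1}n\log^{6.5}(nh_{\max}))$ edges that keeps all degrees and preserves every one-way hitting time within a factor $1\pm\varepsilon$. Here $h_{\max}$ is the largest hitting time. The same holds for every irreducible Markov chain, with exponent $10.5$ and with the stationary distribution preserved exactly. Both bounds are optimal up to the power of the logarithm. The complete graph needs $\Omega(\min\{n^2,n/\varepsilon\})$ edges, and a factor $\log h_{\max}$ is unavoidable even for undirected graphs.

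## 1 Introduction

This paper is about *hitting time sparsification*. The input is a weighted graph $G$ on $n$ vertices and an accuracy $\varepsilon$. The task is to find a sparse reweighted subgraph $G'$ such that

$$(1-\varepsilon)\,h_G(u,v)\le h_{G'}(u,v)\le(1+\varepsilon)\,h_G(u,v)\qquad\text{for all }u,v, \tag{1}$$

where $h_G(u,v)$ is the expected time a random walk takes to get from $u$ to $v$.

The problem arises when points are deleted from a nearest neighbor index such as HNSW [MY20]. Mishra, Naamad, Wagner and Zhang [MNWZ25] model the search as a random walk. They replace a deleted vertex by a weighted clique on its neighbors and sample edges of the clique by weight. Their main theorem [MNWZ25, Theorem 4.5] bounds the resulting change in hitting times by a multiplicative term plus an additive term that depends on the expansion. As they point out, the theorem applies only with $\Omega(n^2)$ samples, so it does not show that any edge can be saved.

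Stronger known sparsifiers do not solve the problem either. In undirected graphs, degree-preserving spectral and resistance sparsifiers control the commute time $h(u,v)+h(v,u)$. One of the two summands can be far smaller than the other, and (1) asks for relative accuracy on the small one too.

**Our results.** We show that $\varepsilon^{-1}n\cdot\mathrm{polylog}(nh_{\max})$ edges suffice for (1), with no additive term and no assumption on expansion or reversibility. The dependence on the accuracy is $1/\varepsilon$, compared with the $1/\varepsilon^2$ that spectral sparsification requires. We prove lower bounds that match up to the power of the logarithm, and we derive guarantees for single and mass deletion. Table 1 summarizes the comparison.

**Table 1: Sparsification guarantees for random walks.**

| Result | Graphs | What is preserved | Size |
|---|---|---|---|
| [MNWZ25] | undirected | hitting times, with an additive term | $\Omega(n^2)$ samples |
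| [LWZ25] | unweighted, undirected | effective resistances | $O(\varepsilon^{-1}n\log^{3.5}n)$ |
| [PSZZ26] | Eulerian | the Laplacian, spectrally | $O(\varepsilon^{-2}n)$ |
| Theorem 4.1 | undirected | all hitting times, as in (1) | $O(\varepsilon^{-1}n\log^{6.5}(nh_{\max}))$ |
| Theorem 4.1 | directed | all hitting times, as in (1) | $O(\varepsilon^{-1}n\log^{10.5}(nh_{\max}))$ |

## 2 Related Work

**Deletion in Graph-based Search.** Practical indexes repair the neighborhood of a deleted point by local reconnection rules [SSKS21, WJC+26]. The random walk formulation of deletion is due to [MNWZ25]. Sampling the clique left by an eliminated vertex is also the basis of the Laplacian solver of [KS16].

**Graph Sparsification.** Spectral sparsifiers [SS11] exist with $O(n/\varepsilon^2)$ edges [BSS12], also when degrees must be kept [JRT24]. For the Eulerian notion of [CKP+17], the same size was recently obtained in [PSZZ26]. The closest results to ours concern effective resistances. The bound $\widetilde O(n/\varepsilon)$ was conjectured in [DKW15] and proved in [CGP+18]. Its logarithmic factor was reduced in [LWZ25], and the underlying sketches were extended to Eulerian graphs in [JSS+25]. We know of no published sparsifier that achieves (1) on general graphs.

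**Techniques We Borrow.** Reweighting along short cycles comes from [CGP+18]. Our algorithm is a deterministic discrepancy walk in the style of [PV23, LWZ25], which follow [RR20] in connecting discrepancy with sparsification techniques. From them we also take the use of a trace bound to discard bad directions. Driving weights down until they can be rounded away appears in [JSS+25]. The passage from determinants to factorizations is due to [MNT20]. Our $\ell_1$ sensitivity bound is related in spirit to the localization of electrical flows [SRS18], and our energy estimates are discrete versions of standard logarithmic and Caccioppoli inequalities. The new ingredients are the *relative* bounds on the first and second derivatives of all hitting times, and the factorization behind them (Lemmas B.3–B.5).

## 3 Preliminaries

**Graphs and Walks.** A graph is a pair $G=(V,w)$ with $w:V\times V\to\mathbb R_{\ge0}$ and $n=|V|$. An *arc* is a pair $(x,y)$ with $x\ne y$ and $w(x,y)>0$. Loops are allowed and are not counted as arcs. The graph is undirected if $w$ is symmetric, and then an edge is a pair of opposite arcs. Graphs are assumed strongly connected.

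The walk has transition probabilities $P(x,y)=w(x,y)/\deg(x)$, where $\deg(x)=\sum_yw(x,y)$. Its stationary distribution is $\pi$. We set $h(v,v)=0$ and $h_{\max}=\max_{u,v}h(u,v)$. For an undirected graph, the commute time identity [AF02] gives $h_{\max}\le n^3w_{\max}/w_{\min}$, where $w_{\min}$ is the smallest positive weight.

Replacing $w(x,y)$ by $\pi(x)P(x,y)$ does not change the walk, and it only rescales an undirected graph. For the upper bounds we therefore assume

$$\sum_yw(x,y)=\sum_yw(y,x)=\pi(x),\qquad\sum_x\pi(x)=1. \tag{2}$$

The Laplacian is $L=\sum_{x,y}w(x,y)\,e_x(e_x-e_y)^\top$. It satisfies $L\mathbf 1=L^\top\mathbf 1=0$.

**The Star-Mesh Transform.** Let $G$ be undirected and let $p$ be a vertex without a loop. The graph $G_p$ is obtained by removing $p$ and adding $w(x,p)w(p,y)/\deg(p)$ to $w(x,y)$ for all $x,y$ in the neighborhood $N(p)$. The walk on $G_p$ is the walk on $G$ with its visits to $p$ erased [MNWZ25, Theorem 4.1].

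## 4 HPatch: Sparsification via Descent on Hitting Time Error

We split the weights as $w=w_0+w_1$, where $w_0,w_1\ge0$ and $w_1$ has no loops. Only $w_1$ is modified. To sparsify a whole graph, let $w_0$ consist of its loops. For a deletion, let $w_1$ be the clique. We speak of the *symmetric case* when the input $w_1$ is symmetric.

The algorithm lowers a potential with two terms. The first is concave and rewards small weights. The second is a smoothed maximum of the relative errors. Let $c_2$ be a large absolute constant, and put

$$H=4h_{\max},\qquad\Lambda=\ln(nH),\qquad N_*=c_2\,n\,\ell^4\Lambda^4\ln^{5/2}n,$$

where $\ell=2$ in the symmetric case and $\ell=2\lceil\log_2n\rceil$ otherwise.

> **Algorithm 1: HPatch.** While the number $m$ of arcs of $w_1$ exceeds $24N_*/\varepsilon$, run the following phase.
>
> 1. Let $h^0$ denote the current hitting times. Set $\delta=N_*/m$, $\theta=\ln(2n^2)/\delta$, $\kappa=1/(4\Lambda)$, and
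> $$\Psi(w_1)=\frac1m\sum_ew_1(e)^\kappa+\frac1{\theta\delta}\ln\sum_{u\ne v}2\cosh\Big(\theta\ln\frac{h_{w_0+w_1}(u,v)}{h^0(u,v)}\Big).$$
> 2. Call an arc of $w_1$ *heavy* if $w_1(e)\ge(nH)^{-4}$, and *light* otherwise. Call a direction $\dot w$ *admissible* if it is supported on heavy arcs, has zero row and column sums, and is symmetric in the symmetric case.
> 3. While more than $m/2$ arcs are heavy, do the following. Among admissible $\dot w$ with $\sum_e(\dot w(e)/w_1(e))^2=1$, take one that minimizes the second derivative of $\Psi$. Choose its sign so that the first derivative is nonpositive, and set $w_1\gets w_1+n^{-10}\dot w$.
> 4. Reweight the light arcs so that at most $2n$ of them remain. Keep their row and column sums, and keep symmetry in the symmetric case.

**Theorem 4.1** (Informal version of Theorem B.7). *Let $\varepsilon\in(0,1)$.*

- *Every connected undirected graph has an undirected reweighted subgraph with the same degrees that satisfies (1) and has $O(\varepsilon^{-1}n\log^{6.5}(nh_{\max}))$ edges.*
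- *Every strongly connected directed graph has a reweighted subgraph with the same stationary distribution that satisfies (1) and has $O(\varepsilon^{-1}n\log^{10.5}(nh_{\max}))$ arcs.*

*Algorithm 1 finds these subgraphs deterministically in $\mathrm{poly}(n)$ steps.*

Neither the factor $1/\varepsilon$ nor the dependence on $h_{\max}$ can be removed.

**Theorem 4.2.** *Let $n$ be sufficiently large, $0<\varepsilon\le1/400$ and $H_0\ge n^{24}$.*

1. *If $G$ is the unweighted complete graph, then every graph $G'$ on $V$ satisfying (1) has at least $n(n-1)/(1+2\varepsilon(n-1))$ arcs.*
2. *For some undirected $G$ with $h_{\max}\le H_0$, every reweighted subgraph satisfying (1) has $\Omega(n\min\{n,\varepsilon^{-1/2}\log H_0\})$ arcs.*
3. *For some directed $G$ with $h_{\max}\le H_0$, every reweighted subgraph satisfying (1) has $\Omega(n\min\{n,\varepsilon^{-1}\log H_0\})$ arcs.*

The proof is in Appendix C. By part 2, some undirected graphs need $\Omega(n^2)$ edges at constant $\varepsilon$, although they have degree-preserving spectral sparsifiers of linear size. So (1) does not follow from spectral approximation.

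**Remark 4.3.** Two cliques are examined in [MNWZ25, Remark 4.7]: a single cluster, and $\sqrt n$ weakly connected clusters. For additive error $O(n)$, the analysis there needs $\Theta(n^2)$ and $\Omega(n^6)$ samples respectively. Both graphs have $h_{\max}=O(n)$, so Theorem 4.1 gives relative error $\varepsilon$ with $O(\varepsilon^{-1}n\log^{6.5}n)$ edges.

Because part of the graph can be frozen, the guarantee also applies to walks in the surrounding index.

**Corollary 4.4.** *Let $G$ be connected and undirected, let $K\subseteq V$ have $k\ge2$ vertices, and let $\varepsilon\in(0,1)$. There is $t=O(\varepsilon^{-1}k\log^{6.5}(kh_{\max}))$ such that the following hold.*

1. *(Mass deletion.) Some undirected graph on $K$, with loops and at most $t$ edges, has all its hitting times within $1\pm\varepsilon$ of those in $G$.*
2. *(Single deletion.) Let $p\notin K$ have no loop, with $N(p)\subseteq K$. The clique added in $G_p$ can be replaced by a reweighted subgraph with at most $t$ edges. Degrees are unchanged, and $h_{G_p}(u,v)$ is preserved within $1\pm\varepsilon$ for all $u\in V\setminus\{p\}$ and $v\in K$.*

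**Why the Error Is of Order $n/m$.** Suppose $m$ arcs are heavy. We find many directions along which both the first and the second derivative of every $\ln h(u,v)$ are about $n/m$, up to logarithms.

For the first derivative, we fix a binary hierarchy of vertex sets and cut a walk to $v$ at the times when it first enters the sets containing $v$. All $n^2$ walks are then built from $O(n\log n)$ kinds of segment. For each kind, the dependence on the target factors through a Euclidean space with logarithmic loss, because all minors of a suitably normalized Green's function are at most $1$ in absolute value. A trace argument then yields the directions.

For the second derivative, a self-bounding energy inequality reduces the problem to the first derivative and to leverage scores. Concavity of the first term of $\Psi$ then forces progress.

## 5 Conclusion

Up to powers of $\log(nh_{\max})$, the worst-case number of edges needed to preserve all hitting times is $\min\{n^2,n/\varepsilon\}$, for reversible and non-reversible walks alike. We have not determined the right power of the logarithm. Algorithm 1 takes polynomially many steps but is not practical, and a nearly linear time construction would be of interest. Like the theorem of [MNWZ25], our results concern one fixed walk and do not bound the recall of a search.

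# Appendix

**Roadmap.** Appendix A fixes notation and records standard tools. Appendix B proves the main theorem. Appendix C proves the lower bounds and the corollary on deletion.

## A More Preliminaries

### A.1 Notations

In Appendices A and B the graph satisfies (2), $n\ge3$, all hitting times are at most $H$, and $\Lambda=\ln(nH)\ge1$. We put $\eta=1/(nH)$. Implied constants are absolute. Products and quotients of vectors are entrywise, and $\|\cdot\|$ is the Euclidean norm.

Let $(X_t)$ be the walk. For nonempty $B\subseteq V$, let $\tau_B=\min\{t\ge0:X_t\in B\}$, and define

$$h(x,B)=\mathbb E_x\tau_B,\qquad\mu_B(x,b)=\Pr\nolimits_x[X_{\tau_B}=b],\qquad g_B(a,x)=\frac{\mathbb E_a\,\#\{t<\tau_B:X_t=x\}}{\pi(x)}.$$

On $V\setminus B$, the Green's function $g_B$ is the inverse of the corresponding principal submatrix of $L$. We write $g_B^a=g_B(a,\cdot)$ and $h_v=h(\cdot,v)$, and we identify $v$ with $\{v\}$.

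### A.2 Useful Facts

**Lemma A.1.**

1. $L^\top g_B^a=e_a-\mu_B(a,\cdot)$ *and* $Lh_v=\pi-e_v$.
2. $g_s(y,v)=h(y,s)+h(s,v)-h(y,v)$. *Hence $h$ obeys the triangle inequality, and $0\le g_B\le2H$.*
3. *The arcs leaving any nonempty proper subset of $V$ have total weight at least $1/(2H)$.*

*Proof.* The first identity in part 1 counts departures minus arrivals at each vertex up to time $\tau_B$. The second is the first-step equation away from $v$, and it holds at $v$ because $\mathbf 1^\top L=0$.

For part 2, evaluate $(g_s^y)^\top Lh_v$ with each identity of part 1. This gives $h(y,v)-h(s,v)=h(y,s)-g_s(y,v)$. Also $g_B\le g_s$ for $s\in B$.

For part 3, take a set $S$ with $u\in S$ and $v\notin S$. Then $(g_v^u)^\top L\mathbf 1_S=1$, and the positive entries of $L\mathbf 1_S$ sum to the weight leaving $S$. ∎

Let $\gamma_2(A)$ be the least $\gamma$ for which $A_{ij}=\langle\beta_i,\alpha_j\rangle$ with $\|\beta_i\|\le\gamma$ and $\|\alpha_j\|\le1$. This is a norm. It equals the maximum of the trace norm of $\mathrm{diag}(a)A\,\mathrm{diag}(b)$ over unit vectors $a,b$ [LSS08].

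**Lemma A.2** ([MNT20, Theorem 3.1]). *If $A$ has at most $n$ columns and all its minors have absolute value at most $1$, then $\gamma_2(A)=O(\log n)$.*

*Proof.* Let $s_1\ge s_2\ge\cdots$ be the singular values of $\mathrm{diag}(a)A\,\mathrm{diag}(b)$. By Cauchy–Binet,

$$s_k^{2k}\le\sum_{|I|=|J|=k}\det(A_{I,J})^2\prod_{i\in I}a_i^2\prod_{j\in J}b_j^2\le(k!)^{-2}.$$

So $s_k\le3/k$. Sum over $k\le n$. ∎

**Lemma A.3** (Short cycles, [CGP+18]). *A loopless undirected multigraph on $n$ vertices has edge-disjoint cycles of length at most $2\lceil\log_2n\rceil$ that cover all but at most $2n$ edges.*

*Proof.* If more than $2n$ edges remain, repeatedly removing vertices of degree at most $2$ leaves a nonempty subgraph of minimum degree at least $3$. Let $k=\lceil\log_2n\rceil$. If this subgraph had no cycle of length at most $2k$, a ball of radius $k$ in it would contain at least $3\cdot2^k-2>n$ vertices. So a short cycle exists. Remove its edges and repeat. ∎

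## B Hitting Times and Multiplicative Approximation

### B.1 Perturbations along Cycles

Regard the arcs as the edges of an undirected multigraph, so that two opposite arcs form a cycle of length $2$. Fix a family $\mathcal C$ of $M$ arc-disjoint cycles of length at most $\ell$, and numbers $0<\omega_C\le\min_{e\in C}w(e)$.

Choose a direction of traversal for each $C$. Let $s_{xy}=1$ if the arc $(x,y)\in C$ agrees with it, and $s_{xy}=-1$ otherwise. For every function $f$ on $V$,

$$\sum_{(x,y)\in C}s_{xy}\,(f(x)-f(y))=0. \tag{3}$$

Define

$$\Delta_C=\omega_C\sum_{(x,y)\in C}s_{xy}\,e_x(e_x-e_y)^\top=\omega_C\sum_{(x,y)\in C}s_{xy}\,(e_y-e_x)e_y^\top. \tag{4}$$

The two expressions agree by (3). Thus $\Delta_C\mathbf 1=\Delta_C^\top\mathbf 1=0$, and adding constants to $\Phi$ or $F$ does not change $\Phi^\top\Delta_CF$.

A vector $z\in\mathbb R^{\mathcal C}$ gives the direction $\dot w(x,y)=z_C\,\omega_C\,s_{xy}$ for $(x,y)\in C$, and $\dot w=0$ elsewhere. The Laplacian of $w+t\dot w$ is $L+t\Delta$, where $\Delta=\sum_Cz_C\Delta_C$.

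Call $z$ *balanced* if $\dot w$ has zero row sums. By (3), the column sums then vanish too, so $\pi$ does not depend on $t$. Dots denote derivatives at $t=0$. For balanced $z$, differentiating $Lh_v=\pi-e_v$ gives $L\dot h_v=-\Delta h_v$ and $L\ddot h_v=-2\Delta\dot h_v$. Multiplying by $(g_v^u)^\top$ yields

$$\dot h(u,v)=-(g_v^u)^\top\Delta h_v,\qquad\ddot h(u,v)=-2(g_v^u)^\top\Delta\dot h_v. \tag{5}$$

### B.2 An Energy for Pairs of Positive Functions

For positive functions $\Phi,F$ on $V$, put $r(x,y)=\sqrt{\Phi(x)F(y)}$ and $r(x)=r(x,x)$. Define

$$Q(\Phi,F)=\sum_{x,y}w(x,y)\Big[(r(x,y)-r(x))^2+(r(x,y)-r(y))^2\Big],$$

$$D_C=\sum_{(x,y)\in C}\Big(|r(x,y)-r(x)|+|r(x,y)-r(y)|\Big).$$

Let $r_C$ be the largest value of $r$ on the vertices and arcs of $C$. All these values lie in $[r_C-D_C,\,r_C]$.

**Lemma B.1.** $|\Phi^\top\Delta_CF|\le6\,\omega_CD_C^2$ *for every $C$, and* $\sum_C\omega_CD_C^2\le2\ell\,Q(\Phi,F)$.

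*Proof.* By (4), $\Phi^\top\Delta_CF=\omega_C\sum_{(x,y)\in C}s_{xy}(r(x)^2-r(x,y)^2)$. If $D_C\ge r_C/2$, the sum has absolute value at most $2r_CD_C\le4D_C^2$.

Suppose $D_C<r_C/2$. We have $2\ln r(x)-2\ln r(x,y)=\ln F(x)-\ln F(y)$. So by (3), the sum equals

$$\sum_{(x,y)\in C}s_{xy}\big(\varphi(r(x))-\varphi(r(x,y))\big),\qquad\text{where }\varphi(t)=t^2-2r_C^2\ln t.$$

On $[r_C-D_C,r_C]$ we have $|\varphi'(t)|=2(r_C-t)(1+r_C/t)\le6D_C$. This proves the first claim. The second follows from Cauchy–Schwarz over the at most $2\ell$ terms of $D_C$, and from arc-disjointness. ∎

**Lemma B.2.**

1. *For $u\ne v$, we have $Q(g_v^u+1,\ h_v+1)=O(\Lambda)\,h(u,v)$.*
2. *For $a\notin B$ and $b\in B$, we have $\sum_C|(g_B^a)^\top\Delta_C\,\mu_B(\cdot,b)|=O(\ell\Lambda)\,(\mu_B(a,b)+\eta)$.*

*Proof.* Let $\Phi,F$ be positive and put $\psi=\ln(\Phi/F)$. For $s,t>0$, the inequality $\ln(s/t)\ge1-t/s$ gives $(s-t)^2\le s^2\ln(s^2/t^2)-s^2+t^2$. Apply this to both squares in $Q$, with $s=r(x,y)$. By (2),

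$$\begin{aligned}Q(\Phi,F)&\le2\Phi^\top LF+\sum_{x,y}w(x,y)\Phi(x)F(y)(\psi(x)-\psi(y))\\&=2\Phi^\top LF+\sum_x\psi(x)\big[F(x)(L^\top\Phi)(x)-\Phi(x)(LF)(x)\big]\\&\le(1+\|\psi\|_\infty)\big(\|F\cdot L^\top\Phi\|_1+\|\Phi\cdot LF\|_1\big).\end{aligned}$$

In both applications below, $\Phi$ and $F$ take values in $[\eta,3H]$, so $\|\psi\|_\infty=O(\Lambda)$.

For part 1, take $\Phi=g_v^u+1$ and $F=h_v+1$. By Lemma A.1, the first $\ell_1$ norm is $F(u)+F(v)=h(u,v)+2$. The second is at most $\pi^\top\Phi+\Phi(v)=h(u,v)+2$. Since $h(u,v)\ge1$, the claim follows.

For part 2, take $\Phi=g_B^a+\eta$ and $F=\mu_B(\cdot,b)+\eta$. The first norm is $F(a)+\sum_{b'\in B}\mu_B(a,b')F(b')=2F(a)$. The vector $LF$ vanishes outside $B$ and satisfies $|LF|\le\pi$, while $\Phi=\eta$ on $B$. So the second norm is at most $\eta$. Now apply Lemma B.1. ∎

### B.3 Factoring Hitting Times

**Lemma B.3.** *Let $B$ be nonempty and $a\notin B$. There are vectors $\alpha_v,\beta_b$, for $v,b\in B$, such that*

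$$\frac{h(b,v)}{h(a,v)}=\langle\beta_b,\alpha_v\rangle,\qquad\|\alpha_v\|\le1,\qquad\sum_{b\in B}(\mu_B(a,b)+\eta)\,\|\beta_b\|=O(\Lambda\log n).$$

*Proof.* Partition the targets into the classes $B_T=\{v\in B:T\le h(a,v)<2T\}$, for $T=1,2,4,\dots$. Only $O(\Lambda)$ classes are nonempty. It suffices to treat the targets $v$ of one class with the bound $O(\log n)$, since we can then place the classes in orthogonal spaces and concatenate the vectors $\beta_b$.

*A central target.* For distinct $v,v'\in B_T$, one of $\Pr_a[\tau_v<\tau_{v'}]$ and $\Pr_a[\tau_{v'}<\tau_v]$ is at least $1/2$. Form a tournament on $B_T$ in which $v\to v'$ implies that the first one is. For such a pair,

$$2T>h(a,v')\ge\Pr\nolimits_a[\tau_v<\tau_{v'}]\,h(v,v')\ge h(v,v')/2.$$

In a tournament, a vertex $s$ of maximum out-degree reaches every vertex in at most two steps [Lan53]. Hence $h(s,v)\le8T$ for all $v\in B_T$. Put

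$$F(y)=h(y,s)+8T,\qquad N(y,v)=g_s(y,v)/F(y)\qquad(y\in B,\ v\in B_T).$$

*The minors of $N$.* Let $I\subseteq B$ and $J=\{v_1,\dots,v_k\}\subseteq B_T$ have the same size. We show that $|\det N_{I,J}|\le1$. We may assume $s\notin J$, because column $s$ is zero.

The strong Markov property gives $g_s(y,v)=\sum_{v'\in J}\mu_{J\cup\{s\}}(y,v')\,g_s(v',v)$ for $v\in J$. Therefore

$$N_{I,J}=A\,N_{J,J},\qquad\text{where }A(y,v')=\mu_{J\cup\{s\}}(y,v')\,F(v')/F(y).$$

The matrix $A$ is nonnegative. Its row sums are at most $1$, since $\sum_{v'}\mu_{J\cup\{s\}}(y,v')\,h(v',s)\le h(y,s)$. So $|\det A|\le1$.

For $v\notin S$, splitting a walk at $\tau_v$ gives

$$g_{S\cup\{v\}}(x,y)=g_S(x,y)-g_S(x,v)\,g_S(v,y)/g_S(v,v).$$

Thus Gaussian elimination on $(g_s)_{J,J}$ has the positive pivots $g_{\{s,v_1,\dots,v_{i-1}\}}(v_i,v_i)$. The $i$-th pivot is at most $g_s(v_i,v_i)=h(v_i,s)+h(s,v_i)\le F(v_i)$. So $0<\det N_{J,J}\le1$, as needed.

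*The factorization.* By Lemma A.1,

$$\frac{h(y,v)}{F(y)}=\frac{h(y,s)}{F(y)}+\frac{8T}{F(y)}\cdot\frac{h(s,v)}{8T}-N(y,v).$$

The first two matrices on the right have $\gamma_2\le1$, and $\gamma_2(N)=O(\log n)$ by Lemma A.2. Multiply row $b$ by $F(b)/T$ and column $v$ by $T/h(a,v)\le1$. This factors $h(b,v)/h(a,v)$ with $\|\alpha_v\|\le1$ and $\|\beta_b\|=O(\log n)F(b)/T$. Finally, as $s\in B$,

$$\sum_{b\in B}(\mu_B(a,b)+\eta)F(b)\le h(a,s)+8T+\frac{H+8T}{H}\le19T.\qquad∎$$

### B.4 The First Two Derivatives

Let $U=L+L^\top=\sum_{x,y}w(x,y)(e_x-e_y)(e_x-e_y)^\top$. Its effective resistance $R(x,y)=(e_x-e_y)^\top U^\dagger(e_x-e_y)$ is a metric. Put $\lambda_C=\sum_{e\in C}w(e)R(e)$. Then $\sum_C\lambda_C\le\operatorname{tr}(UU^\dagger)=n-1$.

**Lemma B.4.** *There is an absolute constant $c_1$ with the following property. Suppose that*

$$\sigma:=c_1\,n\,\ell\,\Lambda^2\ln^{5/2}n\,/M\le1.$$

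*Then there is a subspace $\mathcal Z\subseteq\mathbb R^{\mathcal C}$ of dimension at least $M/2$ such that, for every $z\in\mathcal Z$:*

1. *$z$ is balanced;*
2. *$z_C=0$ whenever $\lambda_C>\sigma$;*
3. *$|\dot h(u,v)|\le\sigma\|z\|\,h(u,v)$ for all $u,v$.*

*Proof.* Split $V$ recursively into nearly equal halves, down to singletons. This gives a binary tree of sets of depth at most $k=\lceil\log_2n\rceil$. Let $\mathcal P$ be the set of pairs $(a,B)$ in which $B$ is a non-root node and $a$ lies in the sibling of $B$. Then $|\mathcal P|\le nk$.

For each pair take the vectors $\alpha_v^{a,B},\beta_b^{a,B}$ of Lemma B.3, and set

$$Y_C^{a,B}=\sum_{b\in B}\big[(g_B^a)^\top\Delta_C\,\mu_B(\cdot,b)\big]\,\beta_b^{a,B},\qquad Y_C=\bigoplus_{(a,B)\in\mathcal P}Y_C^{a,B}.$$

Lemmas B.2 and B.3 give $\sum_C\|Y_C^{a,B}\|=O(\ell\Lambda^2\log n)$ for each pair. Hence $\sum_C\|Y_C\|\le N_0$ for some $N_0=O(n\ell\Lambda^2\log^2n)$.

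Define $\mathcal Z$ by three groups of linear constraints.

- Require $z_C=0$ if $\|Y_C\|>8N_0/M$ or $\lambda_C>8n/M$. These are at most $M/4$ constraints.
- The Gram matrix of the remaining $Y_C$ has trace at most $8N_0^2/M$. Require $z$ to be orthogonal to its eigenvectors with eigenvalue above $(8N_0/M)^2$. These are at most $M/8$ constraints.
- Require that $z$ be balanced, and that $(g_B^a)^\top\Delta\,h(\cdot,B)=0$ for all $(a,B)\in\mathcal P$. These are at most $n+nk$ constraints. This is at most $M/8$ for large $c_1$, because $\sigma\le1$.

So $\dim\mathcal Z\ge M/2$, and claims 1 and 2 hold for large $c_1$. Moreover, $\|\sum_Cz_CY_C\|\le(8N_0/M)\|z\|$ on $\mathcal Z$.

For claim 3, let $u\ne v$, and let $V=B_0\supset B_1\supset\dots\supset\{v\}$ be the branch of the tree that ends at $v$. Cutting the walk at the times $\tau_{B_j}$ gives

$$g_v^u=\sum_j\ \sum_{a\in B_j\setminus B_{j+1}}\mu_{B_j}(u,a)\,g_{B_{j+1}}^a.$$

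For $v\in B$ we have $h_v=h(\cdot,B)+\sum_{b\in B}h(b,v)\,\mu_B(\cdot,b)$. Substitute both identities into (5). The third group of constraints removes the terms with $h(\cdot,B)$, and we obtain

$$\frac{\dot h(u,v)}{h(u,v)}=-\sum_j\ \sum_{a\in B_j\setminus B_{j+1}}\frac{\mu_{B_j}(u,a)\,h(a,v)}{h(u,v)}\Big\langle\alpha_v^{a,B_{j+1}},\ \sum_Cz_CY_C^{a,B_{j+1}}\Big\rangle.$$

For each $j$, the fractions on the right are nonnegative and sum to at most $1$, since $v\in B_j$. Different terms use different blocks of the direct sum. So the right side is the inner product of $\sum_Cz_CY_C$ with a vector of norm at most $\sqrt k$. Its absolute value is at most $8\sqrt k\,N_0\|z\|/M$, which is at most $\sigma\|z\|$ for large $c_1$. ∎

**Lemma B.5.** *In the setting of Lemma B.4, let $z$ be a standard Gaussian vector in $\mathcal Z$. For all $u\ne v$,*

$$\mathbb E\,\dot h(u,v)^2\le\sigma^2h(u,v)^2,\qquad\mathbb E\,|\ddot h(u,v)|=O(\sigma\ell\Lambda)\,h(u,v).$$

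*Proof.* The first bound holds because $\dot h(u,v)$ is a linear functional on $\mathcal Z$ of norm at most $\sigma h(u,v)$.

For the second, take $\Phi=g_v^u+1$ and $F=h_v+1$, with $r,r_C,D_C,Q$ as in Section B.2. Put $S=\sum_C\omega_CD_C^2\le2\ell Q$ and $\xi=\dot h_v/F$. Then $\xi(v)=0$, and $\mathbb E\,\xi(x)^2\le\sigma^2$ for every $x$. Define

$$A_1=\Phi^\top\Delta(F\xi),\qquad A_2=(\Phi\xi)^\top\Delta F,\qquad A=\max\{\mathbb E|A_1|,\ \mathbb E|A_2|\}<\infty.$$

By (5), $\ddot h(u,v)=-2A_1$. We bound the energy of $r\xi$ in terms of $A$, and then $A$ in terms of that energy.

*Step 1: the energy of $r\xi$.* Comparing coefficients shows that

$$\sum_{x,y}w(x,y)\,r(x,y)^2(\xi(x)-\xi(y))^2=2(\Phi\xi)^\top L(F\xi)-(\Phi\xi^2)^\top LF-\Phi^\top L(F\xi^2).$$

The two subtracted terms are nonnegative, because $LF$ and $L^\top\Phi$ are nonnegative away from $v$, and $\xi(v)=0$. Also $L(F\xi)=L\dot h_v=-\Delta F$. So the left side is at most $-2A_2$. Next, write

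$$r(x)\xi(x)-r(y)\xi(y)=(r(x)-r(x,y))\,\xi(x)+r(x,y)(\xi(x)-\xi(y))+(r(x,y)-r(y))\,\xi(y).$$

Square this, sum with the weights $w(x,y)$, and take expectations:

$$\mathbb E\,(r\xi)^\top U(r\xi)\le3\sigma^2Q+6A. \tag{6}$$

*Step 2: bounding $A$.* Fix $i\in\{1,2\}$. By the two expressions in (4), $A_i=\sum_Cz_C\,\omega_C\langle q_C,\xi\rangle$, where

$$q_C=\sum_{(x,y)\in C}s_{xy}\big(r(y)^2-r(x,y)^2\big)e_y\ \ \text{ if }i=1,\qquad q_C=\sum_{(x,y)\in C}s_{xy}\big(r(x)^2-r(x,y)^2\big)e_x\ \ \text{ if }i=2.$$

In both cases $\|q_C\|_1\le2r_CD_C$. Also $\omega_C\mathbf 1^\top q_C=\Phi^\top\Delta_CF$, so $|\mathbf 1^\top q_C|\le6D_C^2$ by Lemma B.1.

Pick a vertex $x_C$ of $C$, and put $\zeta_C=(q_C-(\mathbf 1^\top q_C)e_{x_C})/r_C$. This vector is supported on the vertices of $C$, sums to zero, and has $\|\zeta_C\|_1\le4D_C$. The remainder

$$\rho_C:=q_C-r\zeta_C=(\mathbf 1^\top q_C)e_{x_C}+(r_C-r)\zeta_C$$

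has $\|\rho_C\|_1\le10D_C^2$. With $\zeta=\sum_Cz_C\,\omega_C\zeta_C$, we get

$$A_i=\langle\zeta,r\xi\rangle+\sum_Cz_C\,\omega_C\langle\rho_C,\xi\rangle.$$

The covariance of $z$ is an orthogonal projection, so $\mathbb E|z_C\,\xi(x)|\le\sigma$. Thus the last sum has expected absolute value at most $10\sigma S$.

Each $\zeta_C$ is $\|\zeta_C\|_1/2$ times a convex combination of vectors $e_x-e_y$ with $x,y$ on $C$. For such $x,y$, the triangle inequality gives $\omega_CR(x,y)\le\lambda_C$. Hence $\omega_C\,\zeta_C^\top U^\dagger\zeta_C\le4\lambda_CD_C^2$. The covariance of $z$ is dominated by the coordinate projection onto the cycles with $\lambda_C\le\sigma$, so

$$\mathbb E\,\zeta^\top U^\dagger\zeta\le\sum_{C:\,\lambda_C\le\sigma}\omega_C^2\,\zeta_C^\top U^\dagger\zeta_C\le4\sigma S.$$

As $\zeta\perp\mathbf 1$, Cauchy–Schwarz and (6) now give

$$A\le10\sigma S+\sqrt{4\sigma S\,(3\sigma^2Q+6A)}\le22\sigma S+\frac{\sigma^2Q}4+\frac A2.$$

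The last step uses $\sqrt{ab}\le3a+b/12$. Therefore $A=O(\sigma\ell Q)$, and $Q=O(\Lambda)h(u,v)$ by Lemma B.2. ∎

### B.5 Analysis of Algorithm 1

**Lemma B.6.** *Let $c_2$ be sufficiently large and $\varepsilon\in(0,1)$. Suppose a phase starts with all hitting times at most $H/2$. Then it ends after $\mathrm{poly}(n)$ steps with a strongly connected graph in which $w_1$ has at most $3m/4$ arcs. Every $\ln h(u,v)$, for $u\ne v$, changes by at most $3\delta$.*

*Proof.* We have $\delta<1/24$ and $m\le n^2$. By the definition of $N_*$, it follows that

$$n\ge c_2,\qquad m\ge8n,\qquad\ell\Lambda\le n,\qquad\delta\ge c_2(\ln n)/n,\qquad1\le\theta\le n.$$

Let $f_i$ range over the functions $\pm\ln(h(u,v)/h^0(u,v))$ for $u\ne v$. The second term of $\Psi$ is $(\theta\delta)^{-1}\ln\sum_i\exp(\theta f_i)$. So $\Psi\ge\max_if_i/\delta\ge0$, and initially $\Psi\le2$. As long as $\Psi\le2$, we have $|f_i|\le2\delta$ for all $i$, and all hitting times are at most $H$. We show that each iteration of Step 3 then lowers $\Psi$ by at least $n^{-24}$.

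*A direction of negative curvature.* Suppose more than $m/2$ arcs are heavy. They contain $M\ge m/(4\ell)$ arc-disjoint cycles of length at most $\ell$. In the symmetric case we use pairs of opposite arcs, and otherwise we use Lemma A.3. Put $\omega_C=\min_{e\in C}w_1(e)$. With $c_3=4c_1/c_2\le1$, the parameter of Lemma B.4 satisfies

$$\sigma\le c_3\,\delta/(\ell\Lambda)^2\le1.$$

Let $z$ be a standard Gaussian vector in $\mathcal Z$. The corresponding $\dot w$ is admissible. Write $\|\dot w\|_{\rm rel}^2=\sum_e(\dot w(e)/w_1(e))^2$. Every cycle has an arc with $w_1(e)=\omega_C$, and $\mathbb Ez_C^2\le1$. Hence

$$\frac m{8\ell}\le\mathbb E\|z\|^2\le\mathbb E\|\dot w\|_{\rm rel}^2\le m.$$

Heavy arcs have $w_1(e)^\kappa\ge1/3$, and $\kappa(1-\kappa)\ge3/(16\Lambda)$. So the expected second derivative of the first term of $\Psi$ is at most

$$-\frac{\kappa(1-\kappa)}{3m}\,\mathbb E\|\dot w\|_{\rm rel}^2\le-\frac1{128\,\ell\Lambda}.$$

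Let $\nu$ be the probability vector with $\nu_i\propto\exp(\theta f_i)$. It does not depend on $z$. The second derivative of the second term of $\Psi$ is at most $\delta^{-1}\sum_i\nu_i(\ddot f_i+\theta\dot f_i^2)$. Here $|\dot f_i|=|\dot h|/h$ and $|\ddot f_i|\le|\ddot h|/h+(\dot h/h)^2$, evaluated at the corresponding pair. By Lemma B.5, the expectation is at most

$$\delta^{-1}\big(O(\sigma\ell\Lambda)+2\theta\sigma^2\big)=O\big(c_3/(\ell\Lambda)\big).$$

For large $c_2$ we conclude that $\mathbb E\ddot\Psi\le-1/(256\ell\Lambda)$. Since $\mathbb E\|\dot w\|_{\rm rel}^2\le m$, some admissible direction with $\|\dot w\|_{\rm rel}=1$ has

$$\ddot\Psi\le-\frac1{256\,\ell\Lambda m}\le-\frac1{256\,n^3}.$$

*The step.* Let $\dot w$ be the direction chosen by the algorithm, and let $|t|\le1/2$. Along $w+t\dot w$, every positive weight stays positive and changes at relative rate at most $2$.

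By the all minors matrix tree theorem [Cha82], the entries $g_v(u,x)$ are ratios of polynomials in the arc weights. These polynomials have nonnegative coefficients and degree at most $n$, and the denominator does not depend on $u$ or $x$. As $\pi$ is fixed, $h(u,v)=\sum_x\pi(x)g_v(u,x)$ is a ratio of two such polynomials.

The $j$-th derivative in $t$ of such a polynomial is bounded in absolute value by $(2n)^j$ times the polynomial. So $|f_i^{(j)}|=O(n^j)$ for $j\le3$, and $|\Psi'''|=O((\theta n)^3)=O(n^6)$. By Taylor's theorem, the step $t=n^{-10}$ lowers $\Psi$ by at least

$$n^{-23}/512-O(n^{-24})\ge n^{-24},$$

since $n\ge c_2$. So Step 3 ends within $2n^{24}$ iterations, and each $\ln h(u,v)$ has changed by at most $2\delta$.

*Rounding.* The row and column sums of the light arcs form a conic combination of vectors $(e_x,e_y)\in\mathbb R^{2n}$. In the symmetric case we use the vectors $e_x+e_y\in\mathbb R^n$ instead, one for each edge. So Carathéodory's theorem makes Step 4 possible. Afterwards $w_1$ has at most $m/2+2n\le3m/4$ arcs.

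The light arcs have total weight at most $n^{-2}H^{-4}$. By Lemma A.1(3), the graph remains strongly connected. Let primes denote quantities after rounding. The entries of $L-L'$ have absolute sum at most $2n^{-2}H^{-4}$. From $Lh_v=L'h_v'$ we get

$$h'(u,v)-h(u,v)=(g_v^u)^\top(L-L')h_v',\qquad\text{so}\qquad\|h_v'-h_v\|_\infty\le4n^{-2}H^{-3}\|h_v'\|_\infty.$$

This implies $\|h_v'\|_\infty\le2H$, and then $\|h_v'-h_v\|_\infty\le8/n^2$. Since $h(u,v)\ge1$, rounding changes $\ln h(u,v)$ by at most $16/n^2\le\delta$. ∎

**Theorem B.7.** *Let $w=w_0+w_1$ be a strongly connected graph satisfying (2), where $w_0,w_1\ge0$ and $w_1$ has no loops. Let $\varepsilon\in(0,1)$. Algorithm 1 returns $w_1'\ge0$ with the following properties.*

1. *It is supported on the arcs of $w_1$ and has the same row and column sums. It is symmetric if $w_1$ is.*
2. *The graph $w_0+w_1'$ is strongly connected and satisfies (1).*
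3. *It has $O(\varepsilon^{-1}n\log^{2.5}n\,\log^4(nh_{\max}))$ arcs in the symmetric case, and $O(\varepsilon^{-1}n\log^{6.5}n\,\log^4(nh_{\max}))$ arcs in general.*

*In exact real arithmetic, the algorithm uses $\mathrm{poly}(n)$ evaluations of derivatives of $\Psi$, symmetric eigenvector computations and linear system solves.*

*Proof.* We may assume $n\ge3$. Claim 1 is maintained by every step, and claim 3 is the stopping rule.

We apply Lemma B.6 by induction over the phases. From one phase to the next, $\delta$ grows by a factor of at least $4/3$, and it is always below $\varepsilon/24$. So after any number of phases, each $\ln h(u,v)$ has changed by at most

$$3\cdot\frac\varepsilon{24}\sum_{j\ge0}\Big(\frac34\Big)^j=\frac\varepsilon2.$$

In particular, each phase starts with hitting times at most $2h_{\max}=H/2$, as the lemma requires. There are $O(\log n)$ phases. Claim 2 follows because $\exp(\pm\varepsilon/2)\in[1-\varepsilon,1+\varepsilon]$. ∎

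Theorem 4.1 is the case in which $w_0$ consists of the loops.

## C Missing Proofs

### C.1 Proof of Theorem 4.2

Primes denote quantities in $G'$.

**The complete graph.** Here $h(u,v)=n-1$ for $u\ne v$. Put $b=(1+\varepsilon)(n-1)$. The first-step equation gives

$$(1-\varepsilon)(n-1)\le h'(u,v)\le1+(1-P'(u,v))\,b.$$

So $bP'(u,v)\le1+2\varepsilon(n-1)$. The mean return time to $u$ is $1/\pi'(u)$, and it is at most $1+b\sum_{v\ne u}P'(u,v)$. Sum over $u$ and use $\sum_u1/\pi'(u)\ge n^2$. If $G'$ has $m$ arcs, this yields $n^2\le n+m(1+2\varepsilon(n-1))$, which proves part 1.

**A test for necessary arcs.** Let $x\in V$, and let $c\in\mathbb R^V$ have $\sum_vc_v=0$ and $c_x=0$. Put

$$J(y)=\sum_vc_v\,h(y,v),\qquad S(y)=\sum_v|c_v|\,h(y,v).$$

The first-step equations in $G'$ give $J'(x)=\sum_yP'(x,y)J'(y)$ and $S'(x)\ge\sum_yP'(x,y)S'(y)$. By (1), $|J'-J|\le\varepsilon S$ and $|S'-S|\le\varepsilon S$. Hence $\sum_yP'(x,y)S(y)\le2S(x)$, and

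$$J(x)\le\max_{y:\,P'(x,y)>0}J(y)+3\varepsilon S(x). \tag{7}$$

**The two constructions.** Let $d=1$ for the directed graph and $d=2$ for the undirected one. Define $q\in[1/2,1)$ by $(1-q)^d=100\varepsilon$, and let $4\le k\le n/2$. The vertices are $v_0,\dots,v_k$ and a set $X$ of size $n-k-1$. Let $a_j\propto q^j$ be a probability distribution on $\{0,\dots,k\}$, and put $T=n^4/a_k$.

Set $f_i(v_j)=\mathbf 1[j>i]$ if $d=1$, and $f_i(v_j)=\max\{j-i,0\}$ if $d=2$. For $x\in X$, set $f_i(x)=\sum_ja_jf_i(v_j)$. We give graphs with $h_{\max}=O(nT^2)$ and

$$h(y,v_i)=Tf_i(y)+O(n^3)\qquad\text{for all }y\in V\text{ and }i<k. \tag{8}$$

*Directed graph.* From $x\in X$ the walk moves to $v_j$ with probability $a_j$. From $v_j$, with $j<k$, it moves to $v_{j+1}$. It stays at $v_k$ with probability $1-1/T$. When it leaves $v_k$, it goes to a uniformly random vertex of $X$ with probability $1/T$, and to $v_0$ otherwise.

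For $i<k$ we have $T\le h(v_k,v_i)\le T+k+1+h(v_k,v_i)/T$, so $h(v_k,v_i)=T+O(n)$. Also $h(v_j,v_i)$ equals $i-j$ for $j\le i$, and $k-j+h(v_k,v_i)$ for $j>i$. This gives (8). Each departure from $v_k$ hits a given $x\in X$ with probability at least $1/(nT)$, so $h_{\max}=O(nT^2)$.

*Undirected graph.* Here we do not normalize the weights. The path $v_0,\dots,v_k$ has unit weights, and $v_k$ has a loop of weight $T$. Each $x\in X$ is joined to each $v_j$ with weight $a_j/T$. Effective resistances are at most $k$ between path vertices. They are $O(nT)$ in general, because $a_0\ge1/n$. The total weight is $O(T)$, so $h_{\max}=O(nT^2)$.

The error $E=h_{v_i}-Tf_i$ vanishes at $v_i$, and $LE=\deg-TLf_i$ elsewhere. At $x\in X$ this equals $1/T$. On the path away from $v_i$, the path edges contribute to $TLf_i$ only at $v_k$, where they cancel the loop weight. So $|(LE)(v_j)|\le3+n^2a_j$ for $j\ne i$.

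Column $y$ of the inverse of the Laplacian grounded at $v_i$ has entries between $0$ and the resistance from $y$ to $v_i$. Therefore

$$\|E\|_\infty\le k\cdot O(n^2)+n\cdot O(nT)/T=O(n^3),$$

which is (8).

**Counting the necessary arcs.** Fix $x\in X$ and $1\le i\le k-2$. Take $c=e_{v_{i-1}}-e_{v_i}$ if $d=1$, and $c=e_{v_{i-1}}-2e_{v_i}+e_{v_{i+1}}$ if $d=2$. By (8), up to errors $O(n^3)$,

$$J(v_j)=T\,\mathbf 1[j=i],\qquad J(x)=Ta_i,\qquad S(x)=T\,(2^df_i(x)+a_i).$$

Since $f_i(x)\le a_i/(1-q)^d=a_i/(100\varepsilon)$, we have $3\varepsilon S(x)\le Ta_i/2+O(n^3)$. If $G'$ lacked the arc $(x,v_i)$, then (7) would give $Ta_i=O(n^3)$. For large $n$ this contradicts $Ta_i\ge n^4$. So $G'$ has at least $(k-2)|X|=\Omega(nk)$ arcs.

Finally, $a_k\ge q^k/n$ and $\ln(1/q)\le2(1-q)$. Hence $h_{\max}=O(n^{11}\exp(4k(1-q)))$. Choose

$$k=\Big\lfloor\min\Big\{\frac n2,\ \frac{\ln H_0}{8(1-q)}\Big\}\Big\rfloor.$$

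For large $n$ we then have $k\ge4$ and $h_{\max}=O(n^{11}\sqrt{H_0})\le H_0$. As $1-q=(100\varepsilon)^{1/d}$, parts 2 and 3 follow. ∎

### C.2 Proof of Corollary 4.4

Define a graph $G^K$ on $K$ by

$$w^K(x,y)=w(x,y)+\sum_{z\notin K}w(x,z)\,\mu_K(z,y)+\mathbf 1[x=y]\sum_{z\notin K}w(x,z)\,h(z,K).$$

This is the Schur complement onto $K$, with extra loops that account for the time spent outside $K$. It is undirected, because $\mu_K(z,y)=\sum_{z'\notin K}g_K(z,z')w(z',y)$ for $z\notin K$, and $g_K$ is symmetric. For $v\in K$ and any vertex $z$,

$$h(z,v)=h(z,K)+\sum_{y\in K}\mu_K(z,y)\,h(y,v). \tag{9}$$

Substitute (9) into the first-step equations of $G$ at the vertices $x\in K\setminus\{v\}$. The result is

$$\sum_{y\in K}w^K(x,y)\big(h(x,v)-h(y,v)\big)=\sum_{y\in K}w^K(x,y).$$

These are the first-step equations of $G^K$. So $G^K$ and $G$ have the same hitting times on $K$. Part 1 follows by applying Theorem 4.1 to $G^K$.

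For part 2, note that hitting times in $G_p$ are at most those in $G$. After rescaling, apply Theorem B.7 to $(G_p)^K$, with $w_1$ equal to the added clique without its loops. Make the same replacement in $G_p$, and call the result $G'$.

Only edges inside $K$ have changed, so $h(\cdot,K)$ and $\mu_K$ are the same in $G'$ as in $G_p$. Hence $(G')^K$ is exactly the graph returned by the theorem. It is connected, and therefore so is $G'$. This proves the claim for $u,v\in K$. Identity (9) has nonnegative coefficients that did not change, so it extends the claim to all $u$. ∎
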